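\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bz}{\mathbf z}

\begin{document}
\title[The critical angle is $5\pi/6$]
{Fixed points of Lipschitz pseudo-contractions with obtuse angle in
Hilbert spaces: the critical angle is $5\pi/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mapping $T$ in a Hilbert space is pseudo-contractive when the angle
between $x-y$ and $(I-T)x-(I-T)y$ never exceeds $\pi/2$. We allow an
obtuse bound $\theta$. The fixed point set then need not be convex and
$I-T$ need not be demiclosed, so the generalized CQ method does not
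apply. We prove that, in an infinite-dimensional real Hilbert space,
all Lipschitz self-mappings of this kind on nonempty bounded closed
convex sets have fixed points if and only if $\theta<5\pi/6$. The same
angle is the exact threshold for the Minty--Browder surjectivity
theorem for Lipschitz operators. For $\theta<5\pi/6$ we also give an
algorithm with nonconvex cuts. It converges strongly to a fixed point
of any such Lipschitz self-mapping of a closed convex set, provided
that one exists.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty,
closed and convex, and $F(T)$ is the fixed point set of a mapping
$T:C\to C$. We write $A=I-T$. The mapping $T$ is pseudo-contractive if
\begin{equation}\label{pc}
\langle Ax-Ay,x-y\rangle\geq 0,\qquad \forall x,y\in C.
\end{equation}
Nonexpansive mappings and strict pseudo-contractions satisfy
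\eqref{pc}. The basic existence result goes back to Browder.

\begin{theorem}[see \cite{Br,De}]\label{browder}
If $C$ is bounded, then every Lipschitz pseudo-contraction $T:C\to C$
has a fixed point.
\end{theorem}

A standard way to approximate such a point in norm is the CQ method of
Nakajo and Takahashi \cite{NT}, which Zhou \cite{Zh} adapted to
Lipschitz pseudo-contractions. He and Shi \cite{HS} derived many
theorems of this type from a single one. Apart from error terms and
variable coefficients, it reads as follows.

\begin{theorem}[see \cite{HS}]\label{heshi}
Let $T:C\to C$ be $L$-Lipschitz and let $\mu\geq L+1$. Suppose that
$F(T)$ is nonempty and convex and that $A$ is demiclosed at zero.
Starting from $x_0\in C$, put
\begin{equation}\label{cq}
\left\{\begin{array}{l}
C_n=\{z\in C:\|Ax_n\|\leq\mu\|x_n-z\|\},\\
Q_n=\{z\in C:\langle z-x_n,x_n-x_0\rangle\geq0\},\\
x_{n+1}=P_{C_n^*\cap Q_n}x_0,
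\end{array}\right.
\end{equation}
with any closed convex sets $C_n^*$ lying between $F(T)$ and $C_n$.
Then $x_n\to P_{F(T)}x_0$.
\end{theorem}

\begin{remark}\label{question}
Theorem \ref{heshi} does not assume \eqref{pc}. It assumes two of its
consequences, convexity and demiclosedness, and it assumes that a
fixed point exists. Yet all the mappings to which it is applied in
\cite{HS} are pseudo-contractions. This raises the question of how far
beyond \eqref{pc} fixed points exist and can be approximated in norm.
\end{remark}

Inequality \eqref{pc} bounds an angle by $\pi/2$. For
$\theta\in[\pi/2,\pi)$, we call $T$ \emph{pseudo-contractive with
angle $\theta$} if
\begin{equation}\label{angle}
\langle Ax-Ay,x-y\rangle\geq\cos\theta\,\|Ax-Ay\|\,\|x-y\|,
\qquad\forall x,y\in C.
\end{equation}
Put $k=1/\sin\theta$. Minimizing over $t$ shows that \eqref{angle} is
equivalent to
\begin{equation}\label{kato}
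\|x-y\|\leq k\|x-y+t(Ax-Ay)\|,\qquad\forall x,y\in C,\ t>0.
\end{equation}
For $k=1$ this is the usual metric definition of a pseudo-contraction.
For every $\theta>\pi/2$, both convexity and demiclosedness can fail
(Proposition \ref{right}). The existence of fixed points survives much
longer, and we determine exactly where it ends.

\begin{theorem}\label{summary}
Let $H$ be infinite-dimensional and let $\pi/2\leq\theta<\pi$. The
following statements are equivalent.
\begin{enumerate}
\item[(a)] $\theta<5\pi/6$, that is, $k<2$.
\item[(b)] For every nonempty bounded closed convex $C\subset H$, every
Lipschitz mapping $T:C\to C$ satisfying \eqref{angle} has a fixed point.
\item[(c)] Every Lipschitz operator $A:H\to H$ satisfying \eqref{angle},
with $\|Ax\|\to\infty$ as $\|x\|\to\infty$, is surjective.
\end{enumerate}
\end{theorem}

Statement (c) extends the Lipschitz case of the Minty--Browder theorem.
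In the range (a) we also estimate the distance to $F(T)$ in terms of
approximate fixed points, and use this estimate in place of
demiclosedness to obtain a strongly convergent algorithm.

Condition \eqref{angle} itself is not new. It confines the scaled
relative graph \cite{RHY} of $A$ to a sector, and such nonmonotone
angle-bounded operators occur in circuit theory \cite{QELP}. It differs
from negative comonotonicity, as used in \cite{BMW,AKW}, where a
relaxed resolvent is still nonexpansive and the solution set is
therefore convex. The projection method of \cite{BCW} dispenses with
demiclosedness, but it also concerns convex fixed point sets.

The closest earlier existence theory is that of uniformly
$k$-Lipschitzian mappings, begun by Goebel and Kirk \cite{GK}. There the
iterates of $T$ are $k$-Lipschitz, whereas in \eqref{kato} the
resolvents are. In Hilbert space the classical results are Lifshitz's
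theorem \cite{Li} for $k<\sqrt2$ and Baillon's counterexample \cite{Ba}
with $k=\pi/2$. From \cite{GK,Li} we take the idea of decreasing an
asymptotic distance by a fixed factor at each step. The usual argument
reaches only $\theta<3\pi/4$ (Remark \ref{lifshitz}). We get to
$5\pi/6$ through a Riccati inequality along a path of resolvents. Our
counterexample shares with Baillon's the use of a shift and of a map
from a ball to a sphere. His quarter circle is replaced by a spherical
helix, which is extremal for the Riccati inequality.

Sections 3 and 4 contain the existence results, and Section 5 the
algorithm. The counterexample at $\theta=5\pi/6$ is constructed in
Section 6. Section 7 completes the proof of Theorem \ref{summary}.

\section{Preliminaries and lemmas}

We write $P_C$ for the metric projection onto $C$, and $\to$ and
$\rightharpoonup$ for strong and weak convergence. The operator $A$ is
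demiclosed at zero if $w_n\rightharpoonup w$ and $Aw_n\to0$ imply
$Aw=0$. A sequence $\{w_n\}\subset C$ with $Aw_n\to0$ is an
\emph{approximate fixed point sequence}.

For $\theta\in[\pi/2,\pi)$ we always put
$$
c=-\cos\theta\in[0,1),\qquad k=1/\sin\theta\geq1.
$$
The set of Lipschitz mappings $T:C\to C$ satisfying \eqref{angle} is
denoted by $\mathcal P_\theta(C)$.

\begin{lemma}\label{geom}
Let $v,b\in H$ satisfy $\langle v,b\rangle\geq-c\|v\|\|b\|$, and let
$u=v+b$. Then
\begin{enumerate}
\item[(i)] $\|v\|\leq k\|u\|$ and $\|b\|\leq k\|u\|$;
\item[(ii)] $\langle b,u\rangle\geq-\frac{k-1}{2}\|u\|^2$;
\item[(iii)] $\langle v,u\rangle\geq-c\|v\|\|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p=\|v\|$ and $q=\|b\|$. Since $c^2+k^{-2}=1$, we have
$$
\|u\|^2\geq p^2+q^2-2cpq=(q-cp)^2+k^{-2}p^2 .
$$
By symmetry this gives (i). The Cauchy--Schwarz inequality in
$\mathbb R^2$ gives $k^{-1}(p^2-q^2)+2cpq\leq p^2+q^2$, so
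$p^2-q^2\leq k\|u\|^2$. As $2\langle b,u\rangle=\|u\|^2+q^2-p^2$, we get
(ii). Finally,
$\langle v,u\rangle\geq p^2-cp(\|u\|+p)\geq-cp\|u\|$.
\end{proof}

The next lemma is the standard continuation argument based on the
resolvent identity.

\begin{lemma}\label{resolvent}
Let $T\in\mathcal P_\theta(C)$. For every $t>0$ and $u\in C$ there is a
unique point $J_tu\in C$ such that
$$
J_tu+tAJ_tu=u.
$$
Both $J_t$ and $I-J_t$ are $k$-Lipschitz.
\end{lemma}

\begin{proof}
Uniqueness and the Lipschitz bounds follow from Lemma \ref{geom}(i).
For small $t$, the map $x\mapsto(u+tTx)/(1+t)$ is a contraction of $C$,
and its fixed point is $J_tu$. Suppose that $J_t$ is defined on $C$ and
that $t<s\leq(1+\frac1{2k})t$. Then
$$
x\mapsto J_t\Big(\frac tsu+\Big(1-\frac ts\Big)x\Big)
$$
is a $\frac12$-Lipschitz self-mapping of $C$. Its fixed point satisfies
$x+sAx=u$. Repeating this step covers all positive parameters.
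\end{proof}

For $\varepsilon>0$ and $x\in C$, put
\begin{equation}\label{rho}
F_\varepsilon=\{z\in C:\|Az\|\leq\varepsilon\},\qquad
\rho(x)=\sup_{\varepsilon>0}\dist(x,F_\varepsilon).
\end{equation}

\begin{lemma}\label{rholemma}
Suppose that $T\in\mathcal P_\theta(C)$ has a bounded approximate fixed
point sequence. Then $\rho$ is finite and $1$-Lipschitz, and its zero
set is $F(T)$. Moreover, for every $x\in C$:
\begin{enumerate}
\item[(i)] $\rho(x)\leq\liminf_n\|x-w_n\|$ for every approximate fixed
point sequence $\{w_n\}$, and $\|x-w_n\|\to\rho(x)$ for at least one;
\item[(ii)] $\|x-J_tx\|=t\|AJ_tx\|\leq k\rho(x)$ for all $t>0$;
\item[(iii)] $\rho(x)\leq\sup_{t>0}\|x-J_tx\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertions and (i) follow from \eqref{rho} and the continuity
of $A$. Choose an approximate fixed point sequence with
$\|x-w_n\|\to\rho(x)$. By Lemma \ref{geom}(i),
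$$
t\|AJ_tx-Aw_n\|\leq k\|x-w_n-tAw_n\|.
$$
Letting $n\to\infty$ gives (ii). In particular $AJ_tx\to0$ as
$t\to\infty$, so (iii) follows from (i).
\end{proof}

\section{Main result}

In this section $\pi/2\leq\theta<5\pi/6$, so that $1\leq k<2$. We put
$$
\alpha=1-\frac k2>0.
$$
A point $x\notin F(T)$ may lie in the convex hull of $F(T)$, and then
no half-space separates it from $F(T)$. The following lemma will
separate $x$ from those approximate fixed points that are nearly closest
to it.

\begin{lemma}\label{key}
There is $\delta\in(0,\frac12]$, depending only on $k$, with the
following property. Let $T\in\mathcal P_\theta(C)$, $x,w\in C$,
$R=\|w-x\|>0$ and $t>0$. Suppose that
\begin{enumerate}
\item[(i)] $t\|Aw\|\leq\delta R$;
\item[(ii)] $\|J_sz-x\|\geq(1-\delta)R$ for all $s\geq\delta t$ and all
$z$ in the segment $[x,w]$.
\end{enumerate}
Then
\begin{equation}\label{halfspace}
\langle J_tx-x,w-x\rangle\geq\alpha\|J_tx-x\|^2.
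\end{equation}
\end{lemma}

\begin{proof}
After a translation and a dilation we may assume that $x=0$ and
$\|w\|=1$. Put $\beta=2-k=2\alpha$. Since
$4-k^2(1+\beta)=(k-2)^2(k+1)>0$, we can fix $\ell\in(0,1)$ with
\begin{equation}\label{ell}
\frac{1+\ell}{\sqrt{1+\beta\ell}}>k.
\end{equation}
Put $m=(1-\ell)/2$ and take $\delta\leq\min\{m,e^{-4/m}\}$. Let $N$ be
an integer with $h=\ell/N\leq m/8$. All constants in the symbols
$O(\cdot)$ below depend only on $k$. Suppose that \eqref{halfspace}
fails.

\emph{Step 1. A path of resolvents.} Put $\lambda_i=ih$ and $t_0=t$, and
define recursively, up to the index $N$,
$$
y_i=J_{t_i}(\lambda_iw),\quad v_i=y_i-\lambda_iw,\quad
\sigma_i=\frac{\langle v_i,w\rangle}{\|v_i\|^2},\quad
t_{i+1}=(1-2h\sigma_i)t_i .
$$
Thus $v_i=-t_iAy_i$ and $\sigma_0<\alpha$. If $t_i\geq\delta t$, then
(ii) gives $\|v_i\|\geq1-\delta-\ell\geq m$. Hence $|\sigma_i|\leq1/m$
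and $|\log(1-2h\sigma_i)|\leq4h/m$. By induction, the construction is
well defined and
\begin{equation}\label{bounds}
e^{-4/m}t\leq t_i\leq e^{4/m}t,\qquad \|v_i\|\geq m,\qquad
|\sigma_i|\leq1/m\qquad(0\leq i\leq N).
\end{equation}

\emph{Step 2. A Riccati inequality.} Fix $i<N$ and put
$$
b=t_{i+1}(Ay_{i+1}-Ay_i),\qquad u=y_{i+1}-y_i+b.
$$
Since $t_{i+1}Ay_i=-(1-2h\sigma_i)v_i$, we have
$$
u=h(w-2\sigma_iv_i),\qquad v_{i+1}-v_i=-2h\sigma_iv_i-b.
$$
The vector $w-2\sigma_iv_i$ is the reflection of $w$ in $v_i^\perp$, so
$\|u\|=h$. Lemma \ref{geom} gives $\|b\|\leq2h$ and
$-\langle b,u\rangle\leq\frac{k-1}2h^2$. As $\|\sigma_iv_i\|\leq1$, we
also have $\|v_{i+1}-v_i\|\leq4h\leq m/2$.

The function $\psi(v)=\langle v,w\rangle/\|v\|^2$ has a bounded second
derivative on $\{\|v\|\geq m/2\}$. Moreover,
$$
\nabla\psi(v_i)=\frac{u}{h\|v_i\|^2},\qquad
\langle\nabla\psi(v_i),v_i\rangle=-\sigma_i .
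$$
Taylor's formula therefore yields
\begin{equation}\label{taylor}
\sigma_{i+1}\leq\sigma_i+h\Big(2\sigma_i^2+\frac{k-1}{2\|v_i\|^2}\Big)+O(h^2).
\end{equation}
By (ii), for $0\leq i\leq N$,
$$
1-2\delta\leq\|y_i\|^2=\|v_i\|^2(1+2\lambda_i\sigma_i)+\lambda_i^2 .
$$
Together with \eqref{bounds}, this gives
\begin{equation}\label{outside}
\frac1{\|v_i\|^2}\leq\frac{1+2\lambda_i\sigma_i}{1-\lambda_i^2}+O(\delta).
\end{equation}
Substituting \eqref{outside} into \eqref{taylor}, we obtain
\begin{equation}\label{riccati}
\sigma_{i+1}\leq\sigma_i+hf(\lambda_i,\sigma_i)+O(h^2+h\delta),
\end{equation}
where
$$
f(\lambda,\sigma)=2\sigma^2+\frac{k-1}2\cdot\frac{1+2\lambda\sigma}{1-\lambda^2}.
$$

\emph{Step 3. Comparison.} For $0\leq\lambda\leq\ell$ let
$$
\bar\sigma(\lambda)=\frac{\lambda+\beta}{2(1-\lambda^2)}.
$$
Then $\bar\sigma(0)=\alpha$ and $0\leq\bar\sigma\leq1/m$. Using
$k-1=1-\beta$, one computes
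$$
1+2\lambda\bar\sigma=\frac{1+\beta\lambda}{1-\lambda^2},\qquad
\bar\sigma'-f(\lambda,\bar\sigma)
=\frac{\beta(1-\beta)(1-\lambda)}{2(1-\lambda^2)^2}\geq0.
$$
For small $h$, the map $\sigma\mapsto\sigma+hf(\lambda_i,\sigma)$ is
increasing and $(1+O(h))$-Lipschitz on $[-1/m,1/m]$. By
\eqref{riccati}, the numbers
$e_i=\max\{0,\sigma_i-\bar\sigma(\lambda_i)\}$ satisfy
$$
e_0=0,\qquad e_{i+1}\leq(1+O(h))e_i+O(h^2+h\delta).
$$
Hence $e_N=O(h+\delta)$, and \eqref{outside} gives
\begin{equation}\label{lower}
\|v_N\|\geq\frac{1-\ell^2}{\sqrt{1+\beta\ell}}-O(h+\delta).
\end{equation}

On the other hand, Lemma \ref{geom}(i), applied to the points $y_N$ and
$w$, gives
$$
\|v_N+t_NAw\|\leq k\|(1-\ell)w+t_NAw\|.
$$
By (i) and \eqref{bounds}, it follows that
$\|v_N\|\leq k(1-\ell)+O(\delta)$. If $\delta$ and $h$ are small enough
in terms of $k$, this contradicts \eqref{ell} and \eqref{lower}.
\end{proof}

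\begin{lemma}\label{descent}
Suppose that $T\in\mathcal P_\theta(C)$ has a bounded approximate fixed
point sequence. For every $x\in C$ there is $\tau(x)>0$ such that, for
all $t\geq\tau(x)$, the point $x^+=(1-\alpha)x+\alpha J_tx$ satisfies
\begin{equation}\label{decrease}
\rho(x^+)^2\leq\rho(x)^2-\|x^+-x\|^2,\qquad
\|x^+-x\|\geq\frac\alpha2\rho(x).
\end{equation}
\end{lemma}

\begin{proof}
If $\rho(x)=0$, then $J_tx=x$ and there is nothing to prove. Let
$r=\rho(x)>0$. Choose $\varepsilon>0$ with
$\dist(x,F_\varepsilon)>(1-\delta)r$, put
$\tau(x)=6r/(\delta\varepsilon)$, and fix $t\geq\tau(x)$.

Take an approximate fixed point sequence with $\|w_n-x\|\to r$. For
large $n$, every $z\in[x,w_n]$ has $\rho(z)\leq3r$. By Lemma
\ref{rholemma}(ii), $J_sz\in F_\varepsilon$ for such $z$ and all
$s\geq\delta t$. In particular $\|J_tx-x\|\geq r/2$, which is the second
inequality in \eqref{decrease}. Also, both hypotheses of Lemma
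\ref{key} hold with $w=w_n$ once $n$ is large. Then
$$
\aligned
\|x^+-w_n\|^2
&=\|x-w_n\|^2-2\alpha\langle J_tx-x,w_n-x\rangle+\alpha^2\|J_tx-x\|^2\\
&\leq\|x-w_n\|^2-\|x^+-x\|^2 .
\endaligned
$$
Let $n\to\infty$ and use Lemma \ref{rholemma}(i).
\end{proof}

\begin{theorem}\label{main}
Let $\pi/2\leq\theta<5\pi/6$, and suppose that
$T\in\mathcal P_\theta(C)$ has a bounded approximate fixed point
sequence. With $\tau$ as in Lemma \ref{descent}, let $x_0\in C$ and
\begin{equation}\label{scheme}
\left\{\begin{array}{l}
y_n=J_{t_n}x_n,\quad t_n\geq\tau(x_n),\\
C_n=\{z\in C:\langle y_n-x_n,z-x_n\rangle\geq\alpha\|y_n-x_n\|^2\},\\
x_{n+1}=P_{C_n}x_n.
\end{array}\right.
\end{equation}
Then $\{x_n\}$ converges strongly to a point $p\in F(T)$, and
\begin{equation}\label{estimate}
\|x_n-p\|\leq\frac8{2-k}\Big(1-\frac{\alpha^2}8\Big)^n\rho(x_0),
\qquad n\geq0.
\end{equation}
\end{theorem}

\begin{proof}
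The point $(1-\alpha)x_n+\alpha y_n$ lies in $C$ and is the projection
of $x_n$ onto the half-space defining $C_n$. So it equals $x_{n+1}$;
this is also true when $y_n=x_n$. Write $\rho_n=\rho(x_n)$ and
$d_n=\|x_{n+1}-x_n\|$. If $\rho_n=0$, the sequence is constant from the
index $n$ on. Otherwise \eqref{decrease} gives
$$
\rho_n-\rho_{n+1}\geq\frac{d_n^2}{2\rho_n}\geq\frac\alpha4d_n
\geq\frac{\alpha^2}8\rho_n .
$$
Thus $\rho_n\leq(1-\alpha^2/8)^n\rho_0$ and
$\sum_{i\geq n}d_i\leq4\rho_n/\alpha$. Hence $\{x_n\}$ converges to a
point $p\in C$ satisfying \eqref{estimate}. By continuity $\rho(p)=0$,
so $p\in F(T)$.
\end{proof}

\begin{remark}\label{lifshitz}
For $k<\sqrt2$, existence follows from the classical asymptotic center
argument. Indeed, suppose that $Aw_n\to0$, $w_n\rightharpoonup x$ and
$\|w_n-x\|\to r$. Since $J_t$ is $k$-Lipschitz and $J_tw_n-w_n\to0$, we
get $\|J_tx-x\|^2+r^2\leq k^2r^2$. Hence
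$\rho(x)\leq\sqrt{k^2-1}\,r$. This bound gives no decrease when
$k\geq\sqrt2$.
\end{remark}

\begin{remark}
The threshold $\tau(x)$ is not explicit, so \eqref{estimate} does not
bound a number of evaluations of $T$. The algorithm of Section 5 uses
neither $\tau$ nor the resolvents.
\end{remark}

\section{Applications of the main result}

The case $n=0$ of \eqref{estimate}, together with Lemma
\ref{rholemma}(i), gives a substitute for the demiclosedness principle.

\begin{corollary}\label{distance}
Let $\pi/2\leq\theta<5\pi/6$ and $T\in\mathcal P_\theta(C)$, and let
$\{w_n\}$ be a bounded approximate fixed point sequence. For every
$x\in C$ there is $p\in F(T)$ with
$$
\|x-p\|\leq\frac8{2-k}\rho(x)\leq\frac8{2-k}\liminf_{n\to\infty}\|x-w_n\|.
$$
\end{corollary}

We can now extend Theorem \ref{browder} and the Minty--Browder theorem.

\begin{theorem}\label{fpp}
Let $\pi/2\leq\theta<5\pi/6$ and let $C$ be bounded. Then every
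$T\in\mathcal P_\theta(C)$ has a fixed point.
\end{theorem}

\begin{proof}
For $x\in C$ we have $AJ_nx=(x-J_nx)/n\to0$. Apply Corollary
\ref{distance}.
\end{proof}

\begin{theorem}\label{onto}
Let $\pi/2\leq\theta<5\pi/6$. Let $A:H\to H$ be Lipschitz and satisfy
\eqref{angle}, and suppose that $\|Ax\|\to\infty$ as $\|x\|\to\infty$.
Then $A(H)=H$.
\end{theorem}

\begin{proof}
The hypotheses are unchanged when a constant is subtracted from $A$, so
it is enough to find a zero. We have $I-A\in\mathcal P_\theta(H)$. Put
$w_n=J_n0$. Lemma \ref{geom}(i), applied to the points $w_n$ and $0$,
gives $\|Aw_n-A0\|\leq k\|A0\|$. Therefore $\{w_n\}$ is bounded, and
$Aw_n=-w_n/n\to0$. Apply Corollary \ref{distance}.
\end{proof}

\section{A CQ algorithm with nonconvex cuts}

The scheme \eqref{cq} first builds a set containing $F(T)$ and then
selects a point in it. We keep these two steps. Our cuts are
complements of cones, and the point is selected from a list.

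Fix $x_0\in C$ and an enumeration $m\mapsto(i_m,l_m)$, $m\geq0$, of all
pairs of nonnegative integers, with $i_m,l_m\leq m$. Define
$$
z_0=x_0,\qquad z_{2m+1}=Tz_m,\qquad z_{2m+2}=\tfrac12(z_{i_m}+z_{l_m}).
$$
The closure $D$ of $\{z_i\}$ is convex, and $T(D)\subset D$ when $T$ is
continuous. For $\varepsilon>0$ put
$$
C_n(\varepsilon)=\big\{z\in C:\langle Az_i,z-z_i\rangle\leq
\|Az_i\|(c\|z-z_i\|+\varepsilon),\ 0\leq i\leq n\big\}
$$
and $C_\infty(\varepsilon)=\bigcap_nC_n(\varepsilon)$.

\begin{lemma}\label{cuts}
Let $\pi/2\leq\theta<5\pi/6$, $T\in\mathcal P_\theta(C)$ and
$F(T)\neq\emptyset$. Then $F(T)\cap D\neq\emptyset$, and:
\begin{enumerate}
\item[(i)] if $z\in C$, $p\in F(T)$ and $\|z-p\|\leq\varepsilon/2$, then
$z\in C_\infty(\varepsilon)$;
\item[(ii)] if $z\in D\cap C_\infty(\varepsilon)$, then
$\|z-p\|\leq\frac{64}{2-k}\varepsilon$ for some $p\in F(T)\cap D$.
\end{enumerate}
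\end{lemma}

\begin{proof}
By Lemma \ref{resolvent} applied to $T|_D$, each $J_t$ maps $D$ into
$D$. By Lemma \ref{rholemma}(ii), $\{J_nx_0\}$ is a bounded approximate
fixed point sequence in $D$. So Corollary \ref{distance} applies to
$T|_D$, and $F(T)\cap D\neq\emptyset$.

For $p\in F(T)$, condition \eqref{angle} gives
$\langle Az_i,p-z_i\rangle\leq c\|Az_i\|\|p-z_i\|$. The triangle
inequality then gives (i).

Let $z\in D\cap C_\infty(\varepsilon)$. By continuity, the inequality
defining $C_\infty(\varepsilon)$ holds with any point of $D$ in place of
$z_i$. Take the point $J_tz$, for which $AJ_tz=(z-J_tz)/t$. We obtain
$(1-c)\|z-J_tz\|\leq\varepsilon$. Since $1-c>1-\sqrt3/2>1/8$, we have
$\|z-J_tz\|\leq8\varepsilon$ for all $t$. Now (ii) follows from Lemma
\ref{rholemma}(iii) and Corollary \ref{distance}, both applied to
$T|_D$.
\end{proof}

\begin{theorem}\label{algorithm}
Let $\pi/2\leq\theta<5\pi/6$, $T\in\mathcal P_\theta(C)$ and
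$F(T)\neq\emptyset$. Put $K=65/(2-k)$. For $n\geq1$ set $Q_{n,0}=C$, and
for $j=0,1,\dots,n$ define
\begin{equation}\label{select}
\left\{\begin{array}{l}
u_{n,j}=\text{the first of }z_0,\dots,z_n\text{ that lies in }
C_n(2^{-j})\cap Q_{n,j},\\
Q_{n,j+1}=\{z\in C:\|z-u_{n,j}\|\leq2^{-j}K\},
\end{array}\right.
\end{equation}
stopping if there is no such point. Let $x_n$ be the last $u_{n,j}$ so
defined, or $x_0$ if none is defined. Then $\{x_n\}$ converges strongly
to a fixed point of $T$.
\end{theorem}

\begin{proof}
We show by induction on $j$ that, for all large $n$, the set $Q_{n,j}$
is defined and equals a fixed set $Q_j$, which is a neighborhood in $C$
of some point of $F(T)\cap D$. This holds for $j=0$.

Suppose it holds for $j$. Since $\{z_i\}$ is dense in $D$, Lemma
\ref{cuts}(i) shows that some $z_i$ lies in $C_\infty(2^{-j})\cap Q_j$.
Let $u_j$ be the first one. Each of its finitely many predecessors lies
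outside $C_n(2^{-j})\cap Q_j$ for large $n$. Hence $u_{n,j}=u_j$ for
large $n$. By Lemma \ref{cuts}(ii), some point of $F(T)\cap D$ is at
distance less than $2^{-j}K$ from $u_j$. This completes the induction.

We have $\|u_{j+1}-u_j\|\leq2^{-j}K$ and
$\dist(u_j,F(T))\leq2^{-j}K$. So $\{u_j\}$ converges to some
$p\in F(T)$. For fixed $j$ and large $n$, \eqref{select} gives
$\|x_n-u_j\|\leq2^{1-j}K$. Therefore $x_n\to p$.
\end{proof}

\begin{remark}
Each step needs one new value of $T$, and the Lipschitz constant need not
be known. The selection is a search of the finite injury type familiar
from computability theory. We claim no rate for it, and we do not claim
that its limit is a fixed point nearest to $x_0$.
\end{remark}

\section{A mapping without fixed points at the critical angle}

We first build a decreasing sequence of bounded Lipschitz graphs, with
slopes below $\sqrt3$ and with empty intersection. We then define the
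inverse of $I-T$ so that small residuals correspond to late members of
this sequence.

Let $E$ be the real Hilbert space with an orthonormal basis indexed by
the finite words in the letters $1,2,3$. Let $B$ be its closed unit ball
and $e$ the basis vector of the empty word. Let $S_i$ be the linear
isometry that puts the letter $i$ in front of a word. Then
\begin{equation}\label{blocks}
E=\bigoplus_{i\geq0}S_3^i(\mathbb Re\oplus S_1E\oplus S_2E).
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\bigoplus_{i\geq0}S_3^iS_1E$,
and let $\Pi^\perp=I-\Pi$. Note that $\Pi S_1=S_1$, $\Pi S_2=0$,
$\Pi e=0$ and $\Pi S_3=S_3\Pi$. Define the isometry
$\Phi=\frac{\sqrt3}2S_1+\frac12S_2$ and the mapping
\begin{equation}\label{cap}
G(z)=\frac{\sqrt3}2S_1z+\Big(\frac32-\|z\|^2\Big)S_2z+(1-\|z\|^2)^{3/2}e,
\qquad z\in B.
\end{equation}

\begin{lemma}\label{caplemma}
For $z,z'\in B$ we have $\|G(z)\|=1$ and
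$$
\|\Pi^\perp(G(z)-G(z'))\|\leq\tfrac32\|z-z'\|=\sqrt3\,\|\Pi(G(z)-G(z'))\|.
$$
In particular $G$ is $\sqrt3$-Lipschitz. If $\|z\|=1$, then
$G(z)=\Phi z$.
\end{lemma}

\begin{proof}
The first assertion is the identity
$\frac34s+s(\frac32-s)^2+(1-s)^3=1$ with $s=\|z\|^2$. The last one is
clear. Let $z=\lambda\hat z$ with $\|\hat z\|=1$ and $0\leq\lambda<1$.
The derivative of $\Pi^\perp G$ at $z$ sends $\hat z$ to
$$
(\tfrac32-3\lambda^2)S_2\hat z-3\lambda\sqrt{1-\lambda^2}\,e,
$$
which has norm $\frac32$. It sends $h\perp\hat z$ to
$(\frac32-\lambda^2)S_2h$, which is orthogonal to the preceding vector.
So the derivative has norm $\frac32$, and the inequality follows.
\end{proof}

\begin{remark}
For $\|\hat z\|=1$, the curve $\lambda\mapsto G(\lambda\hat z)$ is a
classical spherical helix, running from $e$ to $w=\Phi\hat z$. The
vector $v=G(\lambda\hat z)-\lambda w$ satisfies $\|v\|=1-\lambda^2$ and
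$\langle v,w\rangle/\|v\|^2=\lambda/(2(1-\lambda^2))$. This is the
function $\bar\sigma$ in the proof of Lemma \ref{key} when $k=2$.
\end{remark}

Define numbers by
$$
g_0=1,\qquad\eta_j=\frac{g_j^2}{400},\qquad
\gamma_j=\sqrt{1-\eta_j^2},\qquad g_{j+1}=\gamma_jg_j .
$$
The sequence $\{g_j\}$ decreases, and the recursion forces its limit to
be $0$. For $i\geq j$ put $\omega_{ji}=\eta_ig_i/g_j$. Since
$\eta_i^2g_i^2=g_i^2-g_{i+1}^2$, we have
\begin{equation}\label{tail}
\sum_{i\geq N}\omega_{ji}^2=g_N^2/g_j^2,\qquad N\geq j.
\end{equation}
Define linear isometries $W_j$ and linear operators $U_j$ by
$$
W_j=\eta_j\Phi+\gamma_jS_3,\qquad U_0=I+\Pi,\qquad U_{j+1}=U_jW_j.
$$
Then $\|W_j-S_3\|\leq2\eta_j$ and $\|y\|\leq\|U_jy\|\leq2\|y\|$. For a
sequence $\bz=(z_0,z_1,\dots)$ in $B$, put
$$
Y_j(\bz)=\sum_{i\geq j}\omega_{ji}S_3^{i-j}G(z_i).
$$
The summands are orthogonal by \eqref{blocks}. So $Y_j(\bz)$ is a unit
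vector, which depends only on $z_j,z_{j+1},\dots$. We have the
orthogonal decomposition
\begin{equation}\label{recursion}
Y_j(\bz)=\eta_jG(z_j)+\gamma_jS_3Y_{j+1}(\bz).
\end{equation}
The graphs mentioned above are the ranges of the mappings $U_jY_j$.

\begin{lemma}\label{graphs}
Let $\bz,\bz'$ be sequences in $B$ and let $j\geq0$.
\begin{enumerate}
\item[(i)] If $z_j=Y_{j+1}(\bz)$, then
$U_jY_j(\bz)=U_{j+1}Y_{j+1}(\bz)$.
\item[(ii)] The vector $y=Y_j(\bz)-Y_j(\bz')$ satisfies
$$
\|U_j\Pi^\perp y\|\leq\Big(\frac{\sqrt3}2-\frac{g_j^2}{11}\Big)\|U_jy\|.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
If $z_j=Y_{j+1}(\bz)$, then $G(z_j)=\Phi z_j$, and \eqref{recursion}
becomes $Y_j(\bz)=W_jY_{j+1}(\bz)$. This proves (i).

We have $U_0^*U_0=I+3\Pi$ and
$W_j^*\Pi W_j=\gamma_j^2\Pi+\frac34\eta_j^2I$. By induction,
$$
U_j^*U_j=\mu_jI+3g_j^2\Pi,\qquad\mu_j=\tfrac14(13-9g_j^2).
$$
Lemma \ref{caplemma}, applied in each summand of \eqref{blocks}, gives
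$\|\Pi^\perp y\|^2\leq\frac34\|y\|^2$ and
$\|\Pi y\|^2\geq\frac14\|y\|^2$. Hence, for $y\neq0$,
$$
\frac{\|U_j\Pi^\perp y\|^2}{\|U_jy\|^2}
\leq\frac34\cdot\frac{4\mu_j}{4\mu_j+3g_j^2}
\leq\frac34\Big(1-\frac{3g_j^2}{13}\Big).
$$
Take square roots and use $\sqrt{1-s}\leq1-s/2$ and
$3\sqrt3/52>1/11$.
\end{proof}

To pass from one graph to the next we use a proximal mapping. For
$b\in E$, $t\in[0,1]$ and a unit vector $y$, let $Z(b,t,y)$ be the unique
minimizer over $z\in B$ of
$$
\tfrac12\|z-b\|^2+2t\|z-y\|.
$$

\begin{lemma}\label{prox}
The mapping $Z$ is Lipschitz and has the following properties.
\begin{enumerate}
\item[(i)] $Z(b,0,y)=P_Bb$, and $Z(b,1,y)=y$ if $\|b\|\leq1$.
\item[(ii)] If $z=Z(b,t,y)$ and $z'=Z(b',t',y)$, then
$$
\langle b-b',z-z'\rangle\geq\|z-z'\|^2-2|t-t'|\,\|z-z'\|.
$$
\item[(iii)] $\|Z(b,t,y)-Z(b,t,y')\|\leq4\|y-y'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $z\in B$ is the minimizer if and only if
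$$
b=(1+\nu)z+2t\zeta,
$$
where $\zeta$ is a subgradient of $\|\cdot-y\|$ at $z$, $\nu\geq0$ and
$\nu(1-\|z\|)=0$. The first part of (i) is clear. For the second, take
$\nu=0$ and $\zeta=(b-y)/2$.

In the situation of (ii), we have
$\langle\nu z,z-z'\rangle\geq\frac\nu2\|z-z'\|^2$, and likewise for
$z'$. The subgradients are monotone and have norm at most $1$.
Therefore
\begin{equation}\label{strong}
\langle b-b',z-z'\rangle\geq\Big(1+\frac{\nu+\nu'}2\Big)\|z-z'\|^2
-2|t-t'|\,\|z-z'\|,
\end{equation}
which gives (ii).

Note that $\|b\|\leq3(1+\nu)$. If $t=t'$ and $\|b\|=\|b'\|\neq0$, then
\eqref{strong} gives $\|z-z'\|\leq3\|b-b'\|/\|b\|$. Let $V$ be a plane
rotation with $Vy=y'$ and $\|V-I\|=\|y-y'\|$. Then
$Z(b,t,y')=VZ(V^{-1}b,t,y)$ and
$$
\|Z(V^{-1}b,t,y)-Z(b,t,y)\|\leq3\|y-y'\|,
$$
the case $b=0$ being trivial. This proves (iii). By (ii) and (iii), $Z$
is Lipschitz.
\end{proof}

Define scales and cutoff functions by
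$$
r_0=1,\qquad\varepsilon_j=\eta_jr_j,\qquad r_{j+1}=\tfrac14\eta_j\varepsilon_j,
$$
$$
\chi_j(a)=\min\big\{1,\max\{0,2-\|a\|/r_j\}\big\},\qquad a\in E.
$$
The function $\chi_j$ is $(1/r_j)$-Lipschitz, and $a\mapsto\chi_j(a)a$
is $2$-Lipschitz. Put
$$
p_0(a)=U_0^*a,\qquad
p_{j+1}(a)=\big((1-\chi_j(a))S_3+\chi_j(a)W_j\big)^*p_j(a),
$$
and $b_j(a)=S_1^*p_j(a)$. Then $\|b_j(a)\|\leq\|p_j(a)\|\leq2\|a\|$.
Each $p_j$ is Lipschitz, because the cutoffs have bounded support.

For $n\geq1$ and $a\in E$, define a sequence $\bz=\bz^n(a)$ by backward
recursion:
\begin{equation}\label{backward}
\left\{\begin{array}{ll}
z_j=0,&j\geq n,\\
z_j=Z\big(b_j(a)/\varepsilon_j,\ \chi_j(a),\ Y_{j+1}(\bz)\big),&j=n-1,\dots,0.
\end{array}\right.
\end{equation}
Finally, put
$$
X_n(a)=U_0Y_0(\bz^n(a)).
$$
The mapping $X_n$ is Lipschitz, and $\|X_n(a)\|\leq2$.

Suppose that $1\leq j\leq n$ and $\|a\|\leq\varepsilon_{j-1}/2$. For
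$i<j$ we then have $\chi_i(a)=1$ and $\|b_i(a)\|\leq\varepsilon_i$, so
$z_i=Y_{i+1}(\bz)$ by Lemma \ref{prox}(i). With Lemma \ref{graphs}(i),
this gives
\begin{equation}\label{level}
p_j(a)=U_j^*a,\qquad X_n(a)=U_jY_j(\bz^n(a)).
\end{equation}
For $j=0$, \eqref{level} holds for every $a$.

\begin{lemma}\label{Xangle}
For all $n\geq1$ and $a,a'\in E$,
$$
\langle a-a',X_n(a)-X_n(a')\rangle\geq
-\frac{\sqrt3}2\|a-a'\|\,\|X_n(a)-X_n(a')\|.
$$
\end{lemma}

\begin{proof}
Assume that $\|a'\|\leq\|a\|$ and put $d=\|a-a'\|$. Quantities belonging
to $a'$ carry a prime. If $\|a\|\leq\varepsilon_{n-1}/2$, then
$X_n(a)=X_n(a')$ by \eqref{level} with $j=n$. Otherwise, let $j<n$ be
the least index with $\|a\|>\varepsilon_j/2$. Then \eqref{level} holds
for both $a$ and $a'$, so
$$
X_n(a)-X_n(a')=U_jy,\qquad y=Y_j(\bz)-Y_j(\bz').
$$
For $j\leq i<n$ put $\xi_i=\frac{\sqrt3}2\omega_{ji}(z_i-z_i')$. Then
$\Pi y=\sum_iS_3^{i-j}S_1\xi_i$ and $\sum_i\|\xi_i\|^2\leq\|y\|^2$.
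For $i>j$ put $K_i=(S_3^{i-j-1}S_1)^*$, so that
$\sum_i\|K_ix\|^2\leq\|x\|^2$ for all $x\in E$. We have
\begin{equation}\label{split}
\langle a-a',U_j\Pi y\rangle=\langle b_j-b_j',\xi_j\rangle+\Sigma,
\end{equation}
where
$$
\Sigma=\sum_{j<i<n}\langle K_iS_3^*(p_j-p_j'),\xi_i\rangle.
$$

\emph{The first term.} Let
$\tilde z=Z(b_j'/\varepsilon_j,\chi_j(a'),Y_{j+1}(\bz))$. By Lemma
\ref{prox}(iii) and \eqref{recursion},
$$
\|\tilde z-z_j'\|\leq4\|y\|/\gamma_j\leq5\|y\|.
$$
Since $\varepsilon_j|\chi_j(a)-\chi_j(a')|\leq\eta_jd$, Lemma
\ref{prox}(ii) gives
$$
\langle b_j-b_j',z_j-\tilde z\rangle\geq-2\eta_jd\|z_j-\tilde z\|.
$$
Also $\|b_j-b_j'\|\leq2d$ by \eqref{level}. Therefore
$$
\langle b_j-b_j',z_j-z_j'\rangle
\geq-2\eta_jd\big(\|z_j-z_j'\|+5\|y\|\big)-10d\|y\|.
$$
Multiplying by $\frac{\sqrt3}2\omega_{jj}=\frac{\sqrt3}2\eta_j$ and using
$\|\xi_j\|\leq\|y\|$, we get
\begin{equation}\label{first}
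\langle b_j-b_j',\xi_j\rangle\geq-17\eta_jd\|y\|.
\end{equation}

\emph{The sum $\Sigma$.} Write $p_{j+1}=S_3^*p_j+q$, where
$q=\chi_j(a)(W_j-S_3)^*U_j^*a$, and define $q'$ in the same way. Then
$$
\|q\|\leq4\eta_j\|a\|,\qquad\|q-q'\|\leq8\eta_jd.
$$
Since $\|a\|>\varepsilon_j/2\geq2r_{j+1}$, we have $\chi_i(a)=0$ for
$i>j$. Hence
\begin{equation}\label{free}
b_i=K_i(S_3^*p_j+q),\qquad z_i=P_B(b_i/\varepsilon_i)\qquad(j<i<n).
\end{equation}

Suppose first that $\|a'\|\geq2r_{j+1}$. Then \eqref{free} holds for
$a'$ as well, and $\langle b_i-b_i',\xi_i\rangle\geq0$ because $P_B$ is
monotone. So
$$
\Sigma\geq-\sum_{j<i<n}\langle K_i(q-q'),\xi_i\rangle\geq-8\eta_jd\|y\|.
$$

Suppose next that $\|a'\|<2r_{j+1}$. As $2r_{j+1}<\eta_j\|a\|$, we have
$$
\|a\|\leq2d,\qquad\|p_j'\|\leq2\eta_j\|a\|,\qquad
\sum_{i>j}\varepsilon_i\leq2r_{j+1}\leq\eta_j\|a\|.
$$
By \eqref{free},
$$
K_iS_3^*(p_j-p_j')=(b_i-\varepsilon_iz_i)+\varepsilon_iz_i-K_i(q+S_3^*p_j').
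$$
Since $z_i'\in B$, the variational characterization of $P_B$ gives
$\langle b_i-\varepsilon_iz_i,\xi_i\rangle\geq0$. Hence
$$
\Sigma\geq-\Big(\sum_{i>j}\varepsilon_i+\|q\|+\|p_j'\|\Big)\|y\|
\geq-7\eta_j\|a\|\|y\|\geq-14\eta_jd\|y\|.
$$

In both cases, \eqref{split}, \eqref{first} and $\|y\|\leq\|U_jy\|$ give
$$
\langle a-a',U_j\Pi y\rangle\geq-31\eta_jd\|U_jy\|.
$$
Combining this with Lemma \ref{graphs}(ii), we obtain
$$
\langle a-a',U_jy\rangle\geq
-\Big(\frac{\sqrt3}2-\frac{g_j^2}{11}+\frac{31g_j^2}{400}\Big)d\|U_jy\|.
$$
Since $31/400<1/11$, the lemma follows.
\end{proof}

\begin{theorem}\label{counter}
Let $H$ be infinite-dimensional. There is a $2$-Lipschitz mapping $T$
from $H$ into its closed unit ball which is pseudo-contractive with
angle $5\pi/6$ and has no fixed point.
\end{theorem}

\begin{proof}
We first work in $E$, with $\theta=5\pi/6$ and $k=2$. By Lemma
\ref{Xangle}, $I-X_n\in\mathcal P_\theta(E)$. By Lemma \ref{resolvent},
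$A_n=(I+X_n)^{-1}$ is defined on $E$, and both $A_n$ and
$I-A_n=X_n\circ A_n$ are $2$-Lipschitz. By Lemma \ref{geom}(iii), $A_n$
satisfies \eqref{angle}. Fix $u\in E$ and put $a_n=A_nu$, so that
$$
a_n+X_n(a_n)=u.
$$

We claim that $\liminf_n\|a_n\|>0$. Otherwise $a_n\to0$ along a
subsequence. Along it, the unit vectors $U_0^{-1}X_n(a_n)$ converge to
$U_0^{-1}u$. For each fixed $j\geq1$, \eqref{level} shows that they
eventually lie in $W_0\cdots W_{j-1}E$, and so are supported on words of
length at least $j$. Their limit is then supported on such words for
every $j$. It is therefore zero, although it has norm $1$. This proves
the claim.

Choose $m$ with $\|a_n\|\geq2r_m$ for all large $n$. Let
$\|a\|\geq2r_m$ and $n,n'\geq N\geq m$. Since $\chi_i(a)=0$ for
$i\geq m$, the sequences $\bz^n(a)$ and $\bz^{n'}(a)$ agree at the
indices $m\leq i<N$. By \eqref{tail}, their images under $Y_m$ differ by
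at most $2g_N/g_m$. By \eqref{recursion} and Lemmas \ref{caplemma} and
\ref{prox}(iii), each of the remaining $m$ steps of \eqref{backward}
multiplies this difference by at most $1+4\sqrt3\,\eta_i\leq2$. Thus
$$
\|X_n(a)-X_{n'}(a)\|\leq2^{m+2}g_N/g_m.
$$
Now $a_{n'}=A_n\big(u+X_n(a_{n'})-X_{n'}(a_{n'})\big)$. So
$\|a_n-a_{n'}\|\leq2^{m+3}g_N/g_m$ for large $N$ and $n,n'\geq N$. As
$g_N\to0$, the limit $Au=\lim_na_n$ exists, and it is not zero.

Passing to the limit, we see that $T_0=I-A$ is $2$-Lipschitz, satisfies
\eqref{angle}, takes its values in $2B$ and has no fixed point. Identify
$E$ with a closed subspace of $H$ and put $Tx=\frac12T_0(2P_Ex)$. The
operator $I-T$ is the direct sum of $x\mapsto\frac12A(2x)$ on $E$ and
the identity on $E^\perp$, so it satisfies \eqref{angle}. The other
properties pass from $T_0$ to $T$ directly.
\end{proof}

\section{Relations of different properties}

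\begin{proof}[Proof of Theorem \ref{summary}]
Theorems \ref{fpp} and \ref{onto} show that (a) implies (b) and (c).
Let $\theta\geq5\pi/6$. The mapping $T$ of Theorem \ref{counter}
satisfies \eqref{angle}, and its restriction to the unit ball violates
(b). The operator $A=I-T$ satisfies $\|Ax\|\geq\|x\|-1$ and omits the
value $0$, so it violates (c).
\end{proof}

The two structural hypotheses of Theorem \ref{heshi} have a different
threshold. They hold for Lipschitz pseudo-contractions; see \cite{Zh}.
They can fail at every larger angle.

\begin{proposition}\label{right}
Let $\pi/2<\theta<\pi$. There are a bounded closed convex set
$C\subset\ell^2\oplus\mathbb R$ and a mapping
$T\in\mathcal P_\theta(C)$ such that $F(T)$ is not convex and $I-T$ is
not demiclosed at zero.
\end{proposition}

\begin{proof}
Put $M=\tan(\theta-\pi/2)$ and
$$
C=\{(x,h):\|x\|\leq1,\ 0\leq h\leq M\},\qquad T(x,h)=\big(x,M(1-\|x\|)\big).
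$$
Let two points of $C$ differ by $(v,s)$. Their images under $A$ differ
by $(0,s-r)$, where $|r|\leq M\|v\|$. The inner product $s(s-r)$ of the
two differences can be negative only if $|s|\leq|r|$. In that case
$$
|s|\leq\frac M{\sqrt{1+M^2}}\|(v,s)\|=c\|(v,s)\|,
$$
which gives \eqref{angle}. If $\{e_n\}$ is an orthonormal sequence, the
points $(\pm e_n,0)$ are fixed. The origin is their midpoint and their
weak limit, and it is not fixed.
\end{proof}

\begin{remark}
In this example every convex set containing $F(T)$ contains the origin.
A method that projects $x_0=0$ onto such sets never moves, whereas
Theorem \ref{algorithm} applies when $\theta<5\pi/6$. For Lipschitz
mappings in infinite dimensions, convexity and demiclosedness are thus
guaranteed only for $\theta=\pi/2$, while the fixed point theorem holds
exactly for $\theta<5\pi/6$. We have not decided whether some algorithm
converges strongly for $\theta\geq5\pi/6$ when a fixed point is assumed
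to exist.
\end{remark}

\end{document}
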